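# A Complete Ranking of Convex Loss Functions for Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare convex losses for classification one distribution at a time, with the kernel held fixed, through the misclassification error they actually attain. Say that one loss dominates another if it gives a polynomial convergence rate on every distribution on which the other does. For Matérn kernels of smoothness greater than one we determine this order completely. The hinge loss dominates every convex loss that is mildly regular at the origin, and so do the losses that agree with it on $[-1,1]$. Apart from rescalings, there is no other relation: each remaining loss converges at best logarithmically, however it is regularized, on a distribution where any prescribed inequivalent loss converges exponentially. The main tool is a lower bound valid for every distribution. It also yields a geometric condition that is necessary and sufficient for support vector machines to converge at a polynomial rate.

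## 1 Introduction

All the usual convex losses lead to universally consistent kernel classifiers (Zhang, 2004; Steinwart, 2005), so consistency gives no reason to prefer one of them. Rosasco et al. (2004) asked whether convergence rates do. From a comparison of upper bounds they concluded that the hinge loss should be preferred, with the logistic loss very close to it. They also stressed that, among the losses they considered, only the hinge loss has the Bayes rule itself as its risk minimizer. They left open whether their ranking depends on the bounds used.

Later work has addressed parts of this question. Bartlett et al. (2006) found the sharp inequalities between convex and misclassification risks. Ben-David et al. (2012) showed that the hinge loss gives essentially the best worst-case guarantee for linear classifiers in terms of the margin error. Daniely et al. (2014) proved worst-case lower bounds for kernel methods, which apply to all convex losses alike. For individual distributions, Steinwart and Scovel (2007) and Cabannes and Vigogna (2023) gave sufficient conditions for fast convergence with the hinge loss, and the latter illustrate numerically an advantage over the square loss. Reid and Williamson (2010) exhibited two losses, neither of which is always better over a one-parameter class. To our knowledge it has remained unknown whether, with a universal kernel, some loss is competitive with all the others on *every* distribution. Such a statement needs a lower bound for the competitors that holds for every distribution too.

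Here we settle this question, at the level of polynomial rates, for kernels of finite smoothness. We first prove the required lower bound. A kernel machine with a convex loss and polynomially bounded regularization can have small error only if the two Bayes classes overlap little at a polynomially small scale. Since the hinge loss needs nothing more, it is never more than polynomially slower than another loss. We then show that a loss whose risk minimizer is not a fixed multiple of the Bayes rule can be logarithmically slow where any given inequivalent loss is exponentially fast.

The outcome is that *a loss dominates an inequivalent one if and only if it has the property that Rosasco et al. singled out for the hinge loss*. In particular, the square, logistic, exponential and squared hinge losses are pairwise incomparable, and all lie strictly below the hinge loss. We also show that the differences disappear, at the level of polynomial rates, if the width of the kernel may shrink with the sample size.

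Section 2 gives the setting. Section 3 proves the lower bound and the dominance of the hinge loss. Section 4 separates the remaining losses and treats variable widths. Section 5 discusses the scope of the results.

## 2 Preliminaries

We introduce the quantities to be compared and the assumptions on kernels and losses.

### 2.1 Notation

Let $X=[0,1]^d$ and let $P$ be any Borel probability measure on $X\times\{-1,1\}$, with marginal $P_X$ and regression function $g(x)=\mathbb E[y\mid x]$. Put $d\mu_\pm=\max(\pm g,0)\,dP_X$, and note that $\mu_\pm\le P(\cdot\times\{\pm1\})$. The excess misclassification error of a function $f$ is

$$\mathcal E(f)=\mu_+\{f<0\}+\mu_-\{f\ge0\}.$$

The *overlap* $\omega(r)$ of $P$ is the supremum of the total mass of a measure $\Pi$ on pairs $(x^+,x^-)$, subject to two conditions: $|x^+-x^-|\le r$ almost everywhere, and the marginals of $\Pi$ are at most $\mu_+$ and $\mu_-$. It measures how much of the two Bayes classes can be matched within distance $r$. A transport quantity of this kind is used in adversarial classification (Bhagoji et al., 2019). We set

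$$\mathcal P^*=\{P:\ \omega(r)=O(r^a)\text{ as }r\to0,\text{ for some }a>0\}.$$

The open ball with centre $o$ and radius $r$ is $B(o,r)$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 RKHS and the estimator

Let $K(x,x')=k(x-x')$, where $k$ is continuous and even, $k(0)=1$, and

$$c(1+|\xi|^2)^{-s}\le \hat k(\xi)\le C(1+|\xi|^2)^{-s},\qquad \beta:=s-d/2>0.$$

The Matérn kernel of smoothness $\beta$ is the main example. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm satisfying $\|f\|_\infty\le\|f\|$. We write $K_x=K(x,\cdot)$ and use three standard properties.

**(K1)** For $r\le1$ there is a smooth bump $0\le\chi\le1$, equal to $1$ on $B(o,r/2)$ and to $0$ outside $B(o,r)$, such that $\|q\chi\|\le Cr^{-\beta}(|q(o)|+|\nabla q|)$ for every affine $q$.

**(K2)** On a ball of radius $\rho$, every $f\in\mathcal H$ is uniformly within $C\|f\|\rho^\beta$ of a polynomial of degree at most $\lceil\beta\rceil$.

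**(K3)** With $\alpha=\min(\beta,1)/2$, we have $|f(x)-f(x')|\le C\|f\||x-x'|^\alpha$. If $\beta>1$ and $\vartheta=\min(\beta-1,1)/2$, then $|\nabla f|\le C\|f\|$ and

$$|f(x)-f(o)-\nabla f(o)\cdot(x-o)|\le C\|f\||x-o|^{1+\vartheta}.$$

Property (K1) follows by scaling, and (K3) is the Sobolev embedding. For (K2), expand the frequencies $|\xi|\le1/\rho$ by Taylor's formula, and bound the remainder and the other frequencies by Cauchy–Schwarz.

Given a loss $V$, a sample $D$ of $\ell$ independent examples and $R>0$, let $f_D$ be the unique minimizer over $\mathcal H$ of

$$I_{emp}[f]+\frac{\|f\|^2}{R^2},\qquad I_{emp}[f]=\frac1\ell\sum_{i=1}^\ell V(y_if(x_i)).\tag{1}$$

This is the Tikhonov form of minimization over a ball of radius about $R$. We write $E_V(P,\ell,R)=\mathbb E\,\mathcal E(f_D)$.

Let $\mathcal P(V)$ be the set of distributions for which

$$E_V(P,\ell,R_\ell)=O(\ell^{-a})$$

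for some $a,A>0$ and some deterministic sequence $R_\ell\le\ell^A$. All these choices may depend on $P$. We say that $V$ *dominates* $W$ if $\mathcal P(W)\subseteq\mathcal P(V)$.

### 2.3 Loss functions

Throughout, a *loss* is a convex function $V:\mathbb R\to[0,\infty)$ that is differentiable at $0$, with $v:=-V'(0)>0$, and satisfies

$$|V'(t)+v|\le C|t|^\gamma\qquad(|t|\le1)\tag{2}$$

for some $\gamma>0$. Here $V'(t)$ denotes any subgradient. Every loss named in the introduction qualifies. We fix $t_0>0$ such that $V'\le -v/2$ on $(-\infty,t_0]$.

Comparing $f_D$ with $0$ in (1), and using $V(t)\ge\max(0,V(0)-vt)$, gives

$$\|f_D\|\le\min\big(\sqrt{V(0)}\,R,\ vR^2\big).\tag{3}$$

Comparing it with $f_D+u$ then gives

$$I_{emp}[f_D]-I_{emp}[f_D+u]\le C\|u\|/R\qquad(\|u\|\le R).\tag{4}$$

For suitable subgradients, the optimality condition for (1) reads

$$\frac{2\ell}{R^2}f_D=\sum_i\nu_iK_{x_i},\qquad \nu_i=-y_iV'(y_if_D(x_i)).\tag{5}$$

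Two losses are *equivalent* if $W(t)=c_1V(c_2t)+c_3$ with $c_1,c_2>0$. They produce the same classifiers after a rescaling of $R$. A loss is *of hinge type* if it is equivalent to a loss equal to $1-t$ on $[-1,1]$. Examples are $\max(1-t,0)$ and $|1-t|$.

For $0<g<1$, the conditional risk

$$\psi_g(t)=\tfrac{1+g}2V(t)+\tfrac{1-g}2V(-t)$$

is coercive and has negative derivative at $0$. Its minimizers therefore form a compact interval $M(g)\subset(0,\infty)$.

**Fact.** *A loss is of hinge type if and only if the intervals $M(g)$, $0<g<1$, have a common point.*

**Proof.** Let $t^*$ be a common point. Letting $g\to0$ gives $V(t^*)+V(-t^*)\le2V(0)$, so $V$ is affine on $[-t^*,t^*]$. Letting $g\to1$ shows that $t^*$ minimizes $V$. Hence $V$ is of hinge type. Conversely, if $V(t)=1-t$ on $[-1,1]$, then truncation to this interval does not increase $V$, and $\psi_g(t)=1-gt$ there. Thus $1\in M(g)$. ∎

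So hinge type means that a fixed multiple of the Bayes rule always minimizes the expected loss. Up to scale, this is Eq. (11) of Rosasco et al. (2004).

## 3 Misclassification bounds for convex loss functions

A function of moderate norm can separate two very close points by vanishing between them. A lower bound must show that $f_D$ cannot do this reliably. The next lemma shows that it cannot keep doing so at several neighbouring places while one training example is changed. Comparison with a bump function was used in a related way by Rakhlin and Zhai (2019) to study interpolation.

In this section constants depend only on the kernel, the loss and $A$. We say that $f$ *errs* on a pair $(x^+,x^-)$ if $f(x^+)<0$ or $f(x^-)\ge0$.

**Lemma 1.** *For every $A>0$ there are an integer $N$, a number $\eta\in(0,1/2)$ and exponents $0<A_1<A_2$ such that the following holds for all large $\ell$ and all $R\le\ell^A$.*

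*Let $D'$ consist of any $\ell-1$ examples. Let $B=B(o,r)$ with $\ell^{-A_1}\le r\le1$, and assume that $B$ contains no input of $D'$ or that $r\le2\ell^{-A_1}$. Let $(x_j^+,x_j^-)$, $j=1,\dots,N$, be pairs of points in $B(o,\eta r)$ with $|x_j^+-x_j^-|\le\ell^{-A_2}$. Let $f_j^\pm$ minimize (1) for the sample $D'+(x_j^\pm,\pm1)$.*

*Then, for some $j\ne j'$, one of $f_j^+,f_j^-$ errs on the pair $j'$.*

**Proof.** Let $N-3$ be the dimension of the space of polynomials in (K2), and put $A_1=(2A+2/\gamma)/\alpha$. Suppose the conclusion fails. By (3) and (K3), each $f_j^\pm$ varies by at most $\tau:=CR^2\ell^{-\alpha A_2}$ within a pair. Since it changes sign on the other pairs,

$$|f_j^\pm(x_{j'}^+)|\le\tau\qquad(j\neq j').\tag{6}$$

Consider two solutions $f,\tilde f$ obtained by adding to $D'$ examples at $x,\tilde x$, with coefficients $\nu,\tilde\nu$ in (5). The coefficient of each common example is a nonincreasing function of the value taken at its input. Subtracting the two identities (5) and pairing with $f-\tilde f$ therefore yields

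$$\frac{2\ell}{R^2}\|f-\tilde f\|^2\le\nu\,(f-\tilde f)(x)-\tilde\nu\,(f-\tilde f)(\tilde x).\tag{7}$$

*Step 1: signs at the added example.* Put $t_j^\pm=f_j^\pm(x_j^\pm)$. Suppose that $t_j^+<0$ and $t_{j'}^+<0$ with $j\ne j'$. Then both added coefficients are positive, while $f_j^+-f_{j'}^+$ is negative at $x_j^+$ and positive at $x_{j'}^+$. This contradicts (7). In the same way, $t_j^->0$ for at most one $j$. We may thus keep $N-2$ indices for which $t_j^+\ge0\ge t_j^-$.

Fix such an index and omit it from the notation. Let $u=f^+-f^-$ and $h=|u(x^+)|$. Let $\nu^\pm$ be the coefficients of the added examples, and put

$$\Delta=\nu^+-\nu^-=-V'(t^+)-V'(-t^-).$$

*Step 2: pairing with a bump.* Let $\chi$ be the bump of $B$, so that $1\le\|\chi\|\le Cr^{-\beta}\le C\ell^{\beta A_1}$. We claim that

$$|\Delta|\le\frac{4\ell}{R^2}\|u\|\|\chi\|,\qquad|\nu^-|\le C\ell\|\chi\|.\tag{8}$$

If $B$ contains no input of $D'$, then $\nu^\pm=2\ell R^{-2}\langle f^\pm,\chi\rangle$ by (5). Both bounds follow, the second one using (3).

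If $r\le2\ell^{-A_1}$, then (3), (6) and (K3) give $|f^\pm|\le C\ell^{-2/\gamma}$ on $B$. By (2), every example $(x,y)$ with $x\in B$ has coefficient $vy+O(\ell^{-2})$. Hence $\nu^\pm=\pm v+o(1)$ and $2\ell R^{-2}\langle u,\chi\rangle=\Delta+O(1/\ell)$, which again gives (8).

The right side of (7) for $f^+,f^-$ is at most $|\Delta|h+2\tau|\nu^-|$. By (8),

$$\|u\|^2\le2h\|\chi\|\|u\|+CR^2\tau\|\chi\|.\tag{9}$$

*Step 3: the change is not negligible.* We have $t^++|t^-|\le h+\tau$, and $\tau\le t_0/2$ when $A_2$ and $\ell$ are large. So either $\|u\|\ge h\ge t_0/2$, or both $t^+$ and $-t^-$ are at most $t_0$. In the second case $\Delta\ge v$. By (8) and $R\le\ell^A$, both cases give

$$\|u\|\ge cR^2\ell^{-2A-1-\beta A_1}.$$

For $A_2$ large, the last term of (9) is therefore at most $\|u\|^2/2$. It follows that

$$\|u\|\le4h\|\chi\|\le Chr^{-\beta}.\tag{10}$$

In particular $h\ge cR^2\ell^{-2A-1-2\beta A_1}$. Increasing $A_2$ if necessary, we have $\tau/h=o(1)$ uniformly.

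*Step 4: a rank argument.* By (10) and (K2), each $u_j$ is within $C\eta^\beta h_j$ of a polynomial $p_j$ on $B(o,\eta r)$. By (6), the square matrix of order $N-2$ with entries

$$p_j(x_{j'}^+)/u_j(x_j^+)$$

differs from the identity by at most $C\eta^\beta+o(1)$ in each entry. For small $\eta$ it is invertible. But its rank is at most $N-3$, a contradiction. ∎

Averaging the lemma gives the lower bound. No assumption is made on $P$.

**Theorem 1.** *For every loss $V$ and $A>0$ there are $c,A_2,\ell_0>0$ such that, for all $P$, all $\ell\ge\ell_0$ and all $R\le\ell^A$,*

$$E_V(P,\ell,R)\ \ge\ c\,\frac{\omega(\ell^{-A_2})^2}{\log\ell}.$$

**Proof.** To a half-open dyadic cube $Q$ of side $\delta$ attach the concentric ball $B_Q$ of radius $r_Q=\sqrt d\,\delta/\eta$. Start from the cubes meeting $X$ in the generation with $r_Q\in(1/2,1]$. Split a cube whenever both $r_Q>2\ell^{-A_1}$ and $P_X(B_Q)>1/\ell$.

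The balls of one generation cover each point a bounded number of times. Thus at most $C\ell$ cubes are split in each of $O(\log\ell)$ generations. The final cubes with $P_X(B_Q)>1/\ell$ all belong to one generation. Summing over the final cubes, we obtain

$$\sum_Q\big(1+\ell P_X(B_Q)\big)\le C\ell\log\ell.\tag{11}$$

Let $\Pi$ be a measure as in the definition of $\omega(\ell^{-A_2})$. Let $\Pi_Q$ be its restriction to $\{x^+\in Q\}$, with mass $\pi_Q$. Since $A_2>A_1$, both points of each such pair lie within distance $\eta r_Q$ of the centre of $Q$ for large $\ell$. Let $F_Q(D)$ be the $\Pi_Q$-mass of the pairs on which $f_D$ errs. Then $\mathcal E(f_D)\ge\sum_QF_Q(D)$.

Let $n_Q$ count the inputs in $B_Q$. We have $\sum_i1\{x_i\in B_Q\}/n_Q(D)\le1$, with $0/0=0$. Exchangeability and $\mu_\pm\le P(\cdot\times\{\pm1\})$ give

$$\mathbb EF_Q(D)\ge\ell\,\mathbb E\frac{G_Q(D')}{1+n_Q(D')},$$

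where $D'$ is a sample of size $\ell-1$ and

$$G_Q(D')=\int\big[F_Q(D'+(x^+,1))+F_Q(D'+(x^-,-1))\big]\,d\Pi_Q.$$

Suppose that $\pi_Q>0$ and that Lemma 1 applies to $D'$ and $B_Q$. Draw $N$ independent pairs from $\Pi_Q/\pi_Q$. A union bound over $(j,j')$ shows that $G_Q(D')\ge\pi_Q^2/N^2$.

If $r_Q\le2\ell^{-A_1}$, the lemma applies to every $D'$, and we use Jensen's inequality for $1/(1+n_Q)$. Otherwise $P_X(B_Q)\le1/\ell$, so $n_Q(D')=0$ with probability at least $1/e$, and the lemma applies on that event. In both cases

$$\mathbb EF_Q(D)\ge\frac{c\,\ell\,\pi_Q^2}{1+\ell P_X(B_Q)}.$$

Sum over $Q$, apply Cauchy–Schwarz with (11), and take the supremum over $\Pi$. ∎

For losses of hinge type, a small overlap is also sufficient. The argument is the familiar one of smoothing a classifier, as in Steinwart and Scovel (2007).

**Lemma 2.** *If $V(t)=1-t$ on $[-1,1]$, then for all $P,\ell,R$ and $0<r\le1$,*

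$$E_V(P,\ell,R)\le2\omega(r)+Cr^{-2s}R^{-2}+2R/\sqrt\ell.$$

**Proof.** Rescale a fixed smooth even probability density to a density $\phi$ supported in $B(0,r/2)$. Put $m_\pm=\phi*\mu_\pm$ and

$$f^*=\phi*\big(1\{m_+>m_-\}-1\{m_+<m_-\}\big).$$

Then $|f^*|\le1$, $|\nabla f^*|\le C/r$ and $\|f^*\|\le Cr^{-s}$. Consider the measure whose density with respect to $\mu_+\otimes\mu_-$ is

$$\int_{\{m_+m_->0\}}\frac{\phi(z-x^+)\phi(z-x^-)}{\max(m_+(z),m_-(z))}\,dz.$$

It satisfies the conditions defining $\omega(r)$ and has mass $\int\min(m_+,m_-)$. Since $\int gf^*dP_X=\int|m_+-m_-|$, we obtain

$$\int(|g|-gf^*)\,dP_X=2\int\min(m_+,m_-)\le2\omega(r).\tag{12}$$

Let $\bar f$ denote the truncation of $f$ to $[-1,1]$. Then $\mathcal E(f)\le\int(|g|-g\bar f)\,dP_X$ and $V(yf)\ge1-y\bar f$. Comparing $f_D$ with $f^*$ in (1) gives

$$\frac1\ell\sum_iy_i\big(f^*(x_i)-\bar f_D(x_i)\big)\le\|f^*\|^2/R^2.$$

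Also $\|f_D\|\le R$ by (3). Symmetrization and contraction, together with the bound $R/\sqrt\ell$ on the Rademacher average of the ball (Bartlett and Mendelson, 2002), give

$$\mathbb E\sup_{\|f\|\le R}\Big[\frac1\ell\sum_iy_i\bar f(x_i)-\int g\bar f\,dP_X\Big]\le\frac{2R}{\sqrt\ell}.$$

Take expectations and use (12). ∎

**Theorem 2.** *For every loss $V$ and $A>0$ there are $A',C,\ell_0$ such that, for all $P$, $\ell\ge\ell_0$, $R\le\ell^A$ and $n\ge\ell^{A'}$,*

$$E_{\rm hinge}(P,n,n^{1/4})\le C\sqrt{E_V(P,\ell,R)\log\ell}+Cn^{-1/4}.$$

*Moreover, $\mathcal P(V)\subseteq\mathcal P^*$ for every loss, with equality if $V$ is of hinge type.*

**Proof.** With sample size $n$, $R=n^{1/4}$ and $r=n^{-1/(8s)}$, Lemma 2 gives the bound $2\omega(n^{-1/(8s)})+Cn^{-1/4}$. The inequality follows from Theorem 1 with $A'=8sA_2$. The same bound shows that $\mathcal P^*\subseteq\mathcal P(V)$ for losses of hinge type. The opposite inclusion, for every loss, follows from Theorem 1 and the monotonicity of $\omega$. ∎

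The hinge loss uses one fixed regularization schedule here, while its competitor may be tuned with full knowledge of $P$.

## 4 The order of loss functions

We now show that Theorem 2 accounts for all dominance relations between inequivalent losses. In Sections 4.1 and 4.2 we assume $\beta>1$.

### 4.1 Affine fits on small clusters

On a small cluster of inputs, and for a wide range of $R$, the estimator behaves like an unpenalized affine fit. We begin with such fits. That small, well-placed perturbations can steer a linear classifier is known from Long and Servedio (2010) and Ben-David et al. (2012).

A *pattern* is a compactly supported probability measure $\pi$ on $\mathbb R\times\{-1,1\}$ such that $\pi\{y(az+b)<0\}>0$ for all $(a,b)\ne0$. For every loss $U$, the function

$$J_U(a,b)=\int U(y(az+b))\,d\pi$$

is then coercive. We call its minimizers, viewed as affine functions, the *$U$-fits*. If a small multiple of a compactly supported finite measure is added to $\pi$, coercivity forces the new fits to lie close to the set of old ones.

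**Lemma 3.** *If $V$ is not of hinge type, there is a pattern with three inputs, each with regression value in $(0,1)$, such that every $V$-fit is negative at the third input.*

**Proof.** Compact intervals that intersect pairwise have a common point. By the Fact, some $M(g_1)$ therefore lies strictly to the left of some $M(g_0)$. Put equal masses at $z=0$ and $z=1$, with regression values $g_0$ and $g_1$. The fits have bounded intercepts and slopes at most $-c$, so they are all below $-1$ at some large $z$. Add a sufficiently small mass there, with regression value $1/2$. ∎

**Lemma 4.** *If $V$ and $W$ are inequivalent, there is a pattern with the following properties.*

1. *Its regression function is nonnegative for $z>0$ and nonpositive for $z\le0$. The input $0$ is an atom with label $-1$.*
2. *On its support, every $W$-fit is positive for $z>0$ and negative for $z\le0$.*
3. *Every $V$-fit is positive at $0$.*

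**Proof.** For either loss $U$, the intervals $M(g)$ for distinct $g$ have disjoint interiors, because $U(-t)$ is strictly increasing for $t>0$. We may therefore choose $g\in(0,1)$ such that $M(g)$ is a single point for both losses. Let $\pi_0$ have inputs uniform on $1\le|z|\le2$ and regression function $g\operatorname{sgn}z$. Its risk is

$$J_U^0(a,b)=\frac12\int_1^2\big[\psi_g(az+b)+\psi_g(az-b)\big]\,dz.$$

This is even in $b$, is differentiable for $a>0$, and has a minimizer $(a_U,0)$ with $a_U>0$.

This minimizer is unique. Indeed, if $\psi_g$ were affine on $[a_U,2a_U]$, stationarity would make it constant there, contrary to the choice of $g$. So there is $t\in(a_U,2a_U)$ on no neighbourhood of which $\psi_g$ is affine. If $(a,b)$ were another minimizer, $\psi_g$ would be affine between $a_Uz$ and $az\pm b$ for almost every $z\in(1,2)$. For one choice of sign these endpoints differ at $z=t/a_U$. For all nearby $z$ on one side, the interval between them contains $t$ in its interior, a contradiction.

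For $z>0$, consider the four measures

$$\delta_{(z,1)},\qquad\delta_{(-z,-1)},\qquad\delta_{(z,1)}+\delta_{(z,-1)},\qquad\delta_{(-z,1)}+\delta_{(-z,-1)}.$$

Outside a countable set of $z$, their risks are differentiable at $(a_U,0)$ for both losses. The derivatives in $b$ are $\pm U'(a_Uz)$ and $\pm[U'(a_Uz)-U'(-a_Uz)]$. Finite positive combinations of these measures therefore realize, as their pair of derivatives for $V$ and $W$, every element of the linear span of the vectors

$$\big(V'(a_Vz),\,W'(a_Wz)\big),$$

where $z$ ranges over $\mathbb R$ minus a countable set.

If this span were a line, it would contain $(V'(0),W'(0))$. Then $W'(a_Wz)=cV'(a_Vz)$ almost everywhere with $c>0$, and the losses would be equivalent. So some combination has negative derivative for $V$ and positive derivative for $W$. Add a multiple of $\delta_{(0,-1)}$ small enough to preserve these signs, and call the result $\pi_1$.

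Take $\pi$ proportional to $\pi_0+\kappa\pi_1$, with $\kappa>0$ small. All $U$-fits lie in a neighbourhood of $(a_U,0)$ on which the one-sided $b$-derivatives of the $\pi_1$-risk keep their sign. The function $J_U^0(a,\cdot)$ is convex with derivative zero at $0$. Hence every $W$-fit has $b<0$ and every $V$-fit has $b>0$. All other inputs are bounded away from $0$, so the fits have the sign of $z$ there. ∎

We next transfer these facts to $f_D$. A *cluster* is the restriction of $P$ to the inputs in a ball $B(o,r)$ with $r\le1$. We denote its mass by $p$. It is a *copy of $\pi$ at scale $\rho$* if it equals $p$ times the image of $\pi$ under $z\mapsto o+\rho ze_1$, where $e_1$ is the first coordinate vector.

**Lemma 5.** *Fix a loss $U$. In each case below there is $\kappa>0$ such that, if $\rho\le\kappa r$, the conclusion holds with probability at least $1-\kappa^{-1}e^{-\kappa p\ell}$, simultaneously for all the stated $R$.*

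*(a) Suppose that the cluster is a copy of $\pi$ at scale $\rho$, and let $\delta>0$. For*

$$r^{-\beta}/(\kappa p\rho)\le R\le\kappa\rho^{-1-\vartheta},$$

*the function $f_D$ is within $\delta$ of a $U$-fit on the support of the cluster.*

*(b) Suppose that the cluster has mean label $g\in(0,1)$ and that its inputs are within $\rho$ of $o$. For*

$$r^{-\beta}/(\kappa p)\le R\le\kappa/\rho,$$

*the function $f_D$ is positive on the support of the cluster.*

*Apart from $U$ and the kernel, $\kappa$ depends only on $\pi,\delta$ in (a), and only on $g$ in (b).*

**Proof.** (a) Let $S$ be the compact convex set of minimizers of $J_U$. Choose $\delta'>0$ such that changing $(a,b)$ by at most $\delta'$ changes $az+b$ by at most $\delta/2$ on the support of $\pi$. Let $S'$ be the closed $\delta'$-neighbourhood of $S$. On its boundary, $J_U\ge\min J_U+5\epsilon$ for some $\epsilon>0$.

With the stated probability, at least $p\ell/2$ examples fall in the cluster, and their average loss is within $\epsilon$ of $J_U$ throughout $S'$. This follows from Chernoff's bound and from Hoeffding's inequality on a finite net. The event does not depend on $R$.

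By (3) and (K3), $f_D(o+\rho ze_1)=q(z)+e(z)$ on the support, with $q$ affine and $|e|\le CR\rho^{1+\vartheta}\le C\kappa$. For affine $\tilde q$, let $G(\tilde q)$ be the average loss of $\tilde q+e$ over the examples in the cluster. The function $G$ is convex. For small $\kappa$ it is within $2\epsilon$ of $J_U$ on $S'$, and $|e|\le\delta/2$.

It remains to show that $q\in S'$. Otherwise, let $q^*$ be the projection of $q$ on $S$, and let $q'$ be the point where the segment from $q^*$ to $q$ leaves $S'$. By convexity,

$$G(q)-G(q+q^*-q')\ge G(q')-G(q^*)\ge\epsilon.$$

View $q^*-q'$ as an affine function of $x$ and multiply it by the bump of $B(o,r)$. The resulting $u$ has $\|u\|\le Cr^{-\beta}/\rho\le C\kappa pR$. Adding it to $f_D$ lowers $I_{emp}$ by at least $p\epsilon/2$. This contradicts (4) for small $\kappa$.

(b) Repeat the argument with constants in place of affine functions. Now $q=f_D(o)$, $|e|\le CR\rho\le C\kappa$, and $S=M(g)\subset(0,\infty)$. ∎

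### 4.2 Comparing convergence rates

The next lower bound allows $R$ to be chosen after seeing both the sample and the distribution, with no restriction on its size.

**Theorem 3.** *Let $\beta>1$. Suppose that $V$ is not of hinge type and that $W$ is not equivalent to $V$. There are a distribution $P$ and numbers $R_W,c>0$ such that, for all large $\ell$,*

$$E_W(P,\ell,R_W)\le e^{-c\ell},$$

*whereas the estimator with loss $V$ satisfies*

$$\mathbb E\inf_{R>0}\mathcal E(f_D)\ge\frac c{(\log\ell)^2}.$$

*If the infimum is restricted to $R\le\ell^A$, the lower bound improves to $c_A(\log\log\ell)^{-2}$.*

**Proof.** We combine clusters on which $V$ fails for overlapping ranges of $R$. Put $\zeta=1+3\vartheta/5$, so that $\zeta(1+\vartheta/5)<1+\vartheta$. Fix $j_0\ge1$ with $\zeta^{j_0}\vartheta/10\ge2\beta$. We choose first a small $\epsilon>0$, depending only on $V$, and then a large $T$. The distribution has four kinds of components.

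1. A copy, at scale $T^{-1-\vartheta/5}$, of a pattern with inputs $0$ and $1$. Its first input $x_0$ has $P$-mass $1-\epsilon$ and $g=1/2$. Its second has mass $\epsilon/3$ and $g=-1/2$.
2. A copy of the pattern of Lemma 4, with mass $\epsilon/3$ and scale $T^{-1}$.
3. For each $j\ge1$, a copy of the pattern of Lemma 3, with mass $p_j=c_0j^{-2}$ and scale $\rho_j=T^{-\zeta^j}$.
4. For each $i\ge1$, a family of $\lceil2^i/i^2\rceil$ atoms, each with mass $c_02^{-i}$ and $g=1/2$.

The constant $c_0$ makes the total mass one.

Fix $j_0+3$ disjoint balls in $X$, independently of $T$. At the centres of all but one, place components 1 and 2 and the first $j_0$ copies in item 3. Let $o$ be the last centre. For $j>j_0$, centre copy $j$ at $o+T^{-2}e_1/j$. List the atoms of item 4 family by family, and put the $n$-th at $o-T^{-2}e_1/n$.

Let $r_j$ be the radius of the fixed ball for $j\le j_0$, and let $r_j=T^{-2}/(2j(j+1))$ otherwise. By the choice of $j_0$, for any fixed $\kappa$ and all large $T$,

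$$r_j^{-\beta}/(\kappa p_j)\le T^{\zeta^j\vartheta/5}\qquad\text{for all }j.\tag{13}$$

In particular $\rho_j\le\kappa r_j$, and copy $j$ is alone in its ball of radius $r_j$.

*The loss $W$.* Take $R_W=T^{1+2\vartheta/5}$. For large $T$, Lemma 5(a) applies to components 1 and 2, where all $W$-fits have strictly correct signs. Lemma 5(b) applies to each of the other $j_0+1$ fixed balls. Indeed, their inputs lie within $CT^{-\zeta}$ of the centre, their masses and mean labels do not depend on $T$, and $R_WT^{-\zeta}\to0$. On these balls $g>0$. Hence $\mathcal E(f_D)=0$ except with exponentially small probability.

*The loss $V$, small $R$.* Except with exponentially small probability, a fraction at least $1-2\epsilon$ of the examples lie at $x_0$, and their mean label is at least $1/4$. Put $\theta=\min(1,R^2)$. For $\epsilon\le1/20$ and a fixed small $t>0$, the function $t\theta K_{x_0}$ gives (1) a value at most $V(0)-c\theta$. This follows from differentiability at $0$, since its average margin is at least $t\theta/8$ and its penalty is at most $t^2\theta$.

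On the other hand, (3) shows that $f_D$ has loss at least $V(0)-C\theta$ at every example. Using convexity for the examples at $x_0$, the value of (1) at $f_D$ is at least

$$V(0)-v\max(f_D(x_0),0)-2\epsilon C\theta.$$

These constants depend only on $V$. For small $\epsilon$ we get $f_D(x_0)\ge c\theta$. Since $|\nabla f_D|\le C\theta\max(1,R)$, the second input of component 1 is misclassified for all $R\le cT^{1+\vartheta/5}$.

*The loss $V$, intermediate $R$.* By Lemmas 4 and 5(a), the atom at the centre of component 2 is misclassified for $CT\le R\le cT^{1+\vartheta}$. Put $T_j=T^{\zeta^j(1+\vartheta/5)}$. By (13) and Lemmas 3 and 5(a), the third input of copy $j$ is misclassified for $T_j\le R\le T_{j+1}$. This costs at least $cj^{-2}$.

For large $T$ these ranges, together with the previous one, cover $(0,\infty)$. Fix such a $T$; from now on constants may depend on it. Only indices $j\le C_A\log\log\ell$ are needed to cover $(0,\ell^A]$. A union bound shows that, with probability at least $1-e^{-\sqrt\ell}$,

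$$\inf_{R\le\ell^A}\mathcal E(f_D)\ge c_A(\log\log\ell)^{-2}.\tag{14}$$

*The loss $V$, large $R$.* Take $A=2\beta+2$ and $2^i\le\ell<2^{i+1}$. Call an atom of family $i$ *misleading* if it is sampled exactly once, with label $-1$. Each atom is misleading with probability at least $c$, and lies at distance at least $c\ell^{-2}$ from the rest of the support.

Suppose that $f_D\ge0$ at a misleading atom. Subtracting $t_0$ times a bump at that atom lowers $I_{emp}$ by at least $t_0v/(2\ell)$. The bump has norm at most $C\ell^{2\beta}$, so this contradicts (4) when $R\ge\ell^A$ and $\ell$ is large.

Thus $\inf_{R\ge\ell^A}\mathcal E(f_D)\ge Z$, where $Z$ is half the mass of the misleading atoms. We have $\mathbb EZ\ge c/i^2$ and $Z\le C/i^2$. Together with (14), this proves the theorem. ∎

Theorems 2 and 3 give the announced ranking.

**Theorem 4.** *Let $\beta>1$. A loss $V$ dominates a loss $W$ if and only if $V$ is of hinge type or $V$ is equivalent to $W$.*

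**Proof.** If $V$ is of hinge type, then $\mathcal P(W)\subseteq\mathcal P^*=\mathcal P(V)$ by Theorem 2. If the losses are equivalent, then $\mathcal P(V)=\mathcal P(W)$. In every other case, Theorem 3 gives a distribution in $\mathcal P(W)\setminus\mathcal P(V)$. ∎

### 4.3 Variable kernel width

So far the kernel has been fixed, as in Rosasco et al. (2004). The other losses can make up their deficit if it is allowed to change. Let $K^\sigma(x,x')=k((x-x')/\sigma)$, with any $\beta>0$, and assume that $0\le k(x)\le Ce^{-c|x|}$. Matérn kernels satisfy this assumption.

**Theorem 5.** *For every loss $V$, a polynomial rate is attainable with polynomially bounded deterministic $R_\ell$ and deterministic widths $\sigma_\ell\in[\ell^{-1/d},1]$ if and only if $P\in\mathcal P^*$.*

**Proof.** For necessity, dilate the inputs by $1/\sigma$. The only change in the proof of Theorem 1 is that the initial generation has at most $C\sigma^{-d}\le C\ell$ cubes. So (11) still holds, and the error is at least $c\,\omega(\sigma\ell^{-A_2})^2/\log\ell$.

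For sufficiency, take $R$ small. By (2), (3) and (5), a positive multiple of $f_D$ is then uniformly within $\ell^{-1/2}$ of $\ell^{-1}\sum_iy_iK^\sigma(x_i,\cdot)$. At each point this average has variance at most $1/\ell$ and mean $w_+-w_-$, where $w_\pm=\int K^\sigma(x',\cdot)\,d\mu_\pm(x')$. By Markov's inequality,

$$\operatorname{Prob}\{f_D(x)<0\}\le\big(w_-(x)+2\ell^{-1/2}\big)/w_+(x).$$

We integrate this using the covering argument of Devroye and Krzyżak (1989). Partition $X$ into cubes $Q$ of side comparable to $\sigma$, small enough that $K^\sigma\ge1/2$ on $Q\times Q$. Then $w_+\ge\mu_+(Q)/2$ on $Q$, so for $F\ge0$,

$$\int F/w_+\,d\mu_+\le2\sum_Q\sup_QF.$$

Also $\sum_Q\sup_QK^\sigma(x',\cdot)\le C$ for every $x'$.

Take $f^*$ from Lemma 2. The sets $S_\pm=\{\pm f^*>1/2\}$ are at distance at least $cr$ from each other, and (12) gives $\mu_+(S_+^c)+\mu_-(S_-^c)\le4\omega(r)$. On $S_+$, the contribution of $S_-$ to $w_-$ is at most $Ce^{-cr/\sigma}$. Therefore

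$$\mathbb E\,\mu_+\{f_D<0\}\le C\omega(r)+C\sigma^{-d}\big(\ell^{-1/2}+e^{-cr/\sigma}\big).$$

The other class is treated in the same way. Choose $\sigma=\ell^{-1/(4d)}$ and $r=\sqrt\sigma$. ∎

## 5 Conclusion

For a fixed Matérn kernel of smoothness greater than one, convex losses are ordered in a simple way. The losses of hinge type form the top class, and all the others are pairwise incomparable unless they are rescalings of one another. This confirms the preference of Rosasco et al. (2004) for the hinge loss in a form that does not depend on any choice of bounds, and it shows that the property they singled out is both necessary and sufficient. It does not confirm that the logistic loss is a close substitute: that loss can be logarithmically slow where the hinge loss is exponentially fast. Along the way, Theorems 1 and 2 identify exactly the distributions that a support vector machine with polynomially bounded $R$ learns at a polynomial rate.

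The dominance of the hinge loss allows a polynomial increase in sample size, whose best exponent we have not determined. It is proved against deterministic, polynomially bounded choices of $R$, whereas the lower bound of Theorem 3 holds along the whole regularization path. The separating distributions have singular marginals. The order under a bounded-density assumption, and the order for a Gaussian kernel of fixed width, remain open.

## References

Bartlett, P., Jordan, M., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101:138–156.

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. ICML*.

Bhagoji, A., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. In *Proc. NeurIPS*.

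Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. In *Proc. AISTATS*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proc. COLT*.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference*, 23:71–82.

Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proc. COLT*.

Reid, M. and Williamson, R. (2010). Composite binary losses. *J. Mach. Learn. Res.*, 11:2387–2422.

Rosasco, L., De Vito, E., Caponnetto, A., Piana, M., and Verri, A. (2004). Are loss functions all the same? *Neural Computation*, 16:1063–1076.

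Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inform. Theory*, 51:128–142.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35:575–607.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85.
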